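# Retroactive Resource Allocation for Wireless Multiuser OFDM Downlinks With Stale CSI

Claude

*Autonomous unpublished manuscript*

***Abstract*—Opportunistic scheduling and dirty-paper coding both rely on current channel state information (CSI). This paper shows that, asymptotically, they can be carried out after the transmission. The fading is stationary and ergodic, has a known law, and is known to the receivers. It reaches the transmitter with an arbitrary fixed delay, and may by then be independent of the current channel. Three results are proved. i) Suppose that every user's channel has full column rank and finite logarithmic moments, as in the usual single-antenna OFDM models. Then, for any number $J$ of users, the gap between the sum capacities with stale and with instantaneous CSI vanishes as the signal-to-noise ratio $P$ grows. ii) For i.i.d. Rayleigh flat fading with single antennas and long slots, the gap is $P^{-1/J+o(1)}$ for fixed $J\ge2$, $(\ln J)^{-1+o(1)}$ for fixed $P$, and $(\ln P)^{-1+o(1)}$ for the worst $J$. iii) In the same model with any fixed number of transmit antennas, the gap vanishes as $J\to\infty$ at every fixed $P$. The main device is to transmit a product of the users' data in a non-abelian group, and to decide later what each user extracts from it.**

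***Index Terms*—broadcast channel, delayed CSI, dirty-paper coding, multiuser diversity, OFDM, resource allocation.**

## I. Introduction

An access point (AP) that knows the current fading can serve each subcarrier's best user, and so collect the multiuser diversity gain [2], [3]. Wang and Giannakis [1] showed that for continuous fading, a "winner-takes-all" rule with water-filling attains the boundary of the orthogonal-access rate region of an OFDM downlink. With several antennas, dirty-paper coding (DPC) attains the sum capacity [4]–[7]. In mobile networks, however, the CSI arrives late, and [1] closes by raising the question of what this delay costs.

The usual approach predicts the channel from old reports. Its gain disappears along with the temporal correlation; see e.g., [9]. Maddah-Ali and Tse [10] showed that even completely stale CSI can raise the multiplexing gain of a multi-antenna downlink. Later work gave degrees-of-freedom regions [11], constant-gap results for two-user multi-antenna transmission [12], and general achievable regions [13]–[15]. Capacity results are also available for some erasure channels [16], [17], [19], and bounds for layered erasure models of fading [18]. These results do not settle the question of [1]. Multiuser diversity is a power gain, so for a fixed number of users it is invisible to both degrees-of-freedom and constant-gap analyses.

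This paper shows that the cost of delay tends to zero at high signal-to-noise ratio (SNR). The statement covers any number of users, any slot length, any fixed delay, and any stationary ergodic fading with full column rank and finite logarithmic moments. It applies to the DPC sum capacity and, with single antennas, to the whole region of [1]. For i.i.d. Rayleigh fading, single-antenna users and long slots, the cost also vanishes at fixed SNR as the number of users grows. With one transmit antenna, the rates of decay in that model are determined up to lower-order factors. To our knowledge, these results are new.

Section II gives the model. Section III develops retroactive allocation and proves its high-SNR optimality. Section IV quantifies the remaining loss under Rayleigh fading. Section V gives examples, Section VI concludes, and the Appendix contains the proofs.

## II. Modeling Preliminaries

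An AP with $M$ antennas sends independent messages to $J\ge2$ users over $K$ subcarriers. Each slot contains $N\ge1$ OFDM symbols. One subcarrier of one OFDM symbol is called a channel use. In a use of subcarrier $k$ during slot $n$, user $j$ receives

$$\boldsymbol y_{j,k}=\mathbf H_{j,k}[n]\,\boldsymbol x_k+\boldsymbol z_{j,k} \tag{1}$$

where the noise vectors are independent $\mathcal{CN}(\mathbf 0,\mathbf I)$. The model of [1] is the single-antenna case, with gains $\gamma_{j,k}=|\mathbf H_{j,k}|^2$. The average power budget per OFDM symbol is $\check P=KMP$. The system operates under two conditions.

oc-1) The fading process is stationary and ergodic over slots, and is independent of messages and noise. Its law is known, and $\mathbb E\ln(1+\|\mathbf H_{j,k}\|)<\infty$. Any dependence across users and subcarriers is allowed.

oc-2) In slot $n$ the AP knows the fading only up to slot $n-D$, for a fixed $D\ge1$. It never observes channel outputs. As in [10], [11], [15], the users know all fading matrices when they decode.

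Rates are in nats per OFDM symbol. A vector $\bar{\boldsymbol r}$ is achievable if, for every $\epsilon>0$, there are arbitrarily long codes with rates at least $\bar r_j-\epsilon$, error probability at most $\epsilon$, and expected power at most $\check P+\epsilon$. Let $\mathcal C_{\rm st}(P)$ be the set of achievable vectors, and $C_{\rm st}(P)$ the sum capacity.

The benchmark is the sum capacity with fresh CSI. A static channel $\mathcal H=(\mathbf H_1,\dots,\mathbf H_J)$ with power $p$ has sum capacity [5], [6]

$$c(\mathcal H,p)=\max_{\mathbf Q_j\succeq0,\ \sum_j\operatorname{tr}\mathbf Q_j\le p}\ \ln\det\Big(\mathbf I+\sum_j\mathbf H_j^\dagger\mathbf Q_j\mathbf H_j\Big) \tag{2}$$

and this equals the DPC rate

$$c(\mathcal H,p)=\max_{\boldsymbol\Sigma_j\succeq0,\ \sum_j\operatorname{tr}\boldsymbol\Sigma_j\le p}\ \sum_j\ln\frac{\det(\mathbf I+\mathbf H_j(\sum_{i\ge j}\boldsymbol\Sigma_i)\mathbf H_j^\dagger)}{\det(\mathbf I+\mathbf H_j(\sum_{i>j}\boldsymbol\Sigma_i)\mathbf H_j^\dagger)}. \tag{3}$$

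Let $\mathcal H_k$ collect the matrices of subcarrier $k$. If the AP knows the current fading, or even the entire fading sequence, the sum capacity is [2], [7]

$$C_{\rm fr}(P)=\max\Big\{\sum_k\mathbb E\,c(\mathcal H_k,p_k)\ :\ \sum_k\mathbb E\,p_k\le\check P\Big\} \tag{4}$$

where the powers $p_k$ depend on the fading. Thus $C_{\rm st}\le C_{\rm fr}$. For a nonempty set $\mathcal J$ of users, $C_{\rm fr}^{\mathcal J}$ denotes (4) for those users alone.

*Notation:* $^\dagger$ denotes conjugate transposition, $\succeq$ the semidefinite order, $\mathsf H$ entropy, $I$ mutual information, and $1\{\cdot\}$ an indicator. Also, $[x]^+:=\max(x,0)$.

## III. Retroactive Allocation and Its High-SNR Optimality

The simplest case shows the idea. The AP sends the modular sum of $J$ packets, one per user, and later learns which user received it. It then broadcasts the other $J-1$ packets. Each of these serves its own user, and together they unlock the winner's packet. So the winner is scheduled after the fact, and no broadcast is wasted. For two users this is the "poison-remedy" operation known from erasure channels; see [19] and its references. This section extends it from the choice of a winner to an arbitrary DPC strategy.

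### A. Deferred Layers

A *deferred layer* with power $S$, loads $b_1,\dots,b_J$ and saving $\sigma$ consists, for every $\delta>0$, of schemes for arbitrarily long frames of $L$ slots with the following properties. Randomness shared by all nodes may be used, and is averaged over.

d-1) Without CSI, the AP maps $LNb_j$ nats of uniform data for each user $j$ to signals $\boldsymbol x^{\rm d}$. These are i.i.d. over channel uses, with zero mean and covariance at most $S\mathbf I$.

d-2) From the data and the frame's fading, the AP forms a *resolution message* of at most $LN(\sum_jb_j-\sigma+\delta)$ nats.

d-3) User $j$ recovers its data from the resolution message, the fading, and the signals $\mathbf H_{j,k}\boldsymbol x^{\rm d}+\boldsymbol z_{j,k}$. The error probability tends to zero as $L\to\infty$.

The resolution messages travel on a superimposed common layer that every user decodes. This layer supports the rate

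$$C_0(P,S):=\min_j\sum_k\mathbb E\ln\frac{\det(\mathbf I+P\mathbf H_{j,k}^\dagger\mathbf H_{j,k})}{\det(\mathbf I+S\mathbf H_{j,k}^\dagger\mathbf H_{j,k})}. \tag{5}$$

**Proposition 1:** Given a deferred layer with $S<P$, every $\bar{\boldsymbol r}$ with $\bar r_j\ge b_j$ for all $j$ and $\sum_j\bar r_j<C_0(P,S)+\sigma$ belongs to $\mathcal C_{\rm st}(P)$.

*Proof:* See Appendix A. ∎

The block-Markov structure used here is standard in feedback coding [13]. The useful point is that the loads do not enter the sum-rate bound. Any finite load is therefore free once $C_0$ is large enough.

### B. Dirty-Paper Coding After the Fact

A group is *perfect* if its commutators generate it. The alternating group $A_5$, of order 60, is perfect, and so are its direct powers. Let $j(t)\in\{1,\dots,J\}$ be congruent to $t$ modulo $J$.

**Lemma 1:** Let $\mathbb G$ be a finite perfect group and $\mathcal U$ a finite set. There is an integer $\ell$ such that every function $\Psi:\mathcal U^J\to\mathbb G$ factors as

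$$\Psi(u_1,\dots,u_J)=a_1(u_{j(1)})\,a_2(u_{j(2)})\cdots a_{J\ell}(u_{j(J\ell)}) \tag{6}$$

for some maps $a_t:\mathcal U\to\mathbb G$. Suppose further that $w_1\cdots w_{J\ell}=\Psi(u)$, and put $v_t:=[a_1(u_{j(1)})\cdots a_t(u_{j(t)})]^{-1}w_1\cdots w_t$. Then $v_0=v_{J\ell}=1$ and

$$w_t=v_{t-1}^{-1}\,a_t(u_{j(t)})\,v_t . \tag{7}$$

*Proof:* See Appendix B. ∎

The algebra in Lemma 1 is classical. The factorization comes from Maurer and Rhodes [21] and Barrington [22]. Equation (7) is Kilian's randomization from secure computation [23], [24]. There the $v_t$ are random masks from which the $w_t$ are computed. Here the roles are reversed.

Let $w_t$ be data for user $j(t)$, and let the AP transmit the product. Suppose that each user later holds a key $u_j$, and that the keys jointly determine the product. Then $J\ell-1$ broadcast symbols deliver all $J\ell$ data symbols. *The function $\Psi$ can be chosen after the transmission.*

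To use this, let $\mathbb G$ be a power of $A_5$ and let $\xi$ be uniform on $\mathbb G$. Call $\phi:\mathbb G\to\mathbb C^M$ an *$S$-constellation* if $\phi(\xi)$ has zero mean and covariance at most $S\mathbf I$. For a fixed $\mathcal H$, put $\boldsymbol y_j=\mathbf H_j\phi(\xi)+\boldsymbol z_j$ and

$$\mu_\phi(\mathcal H):=\max_{\psi_1,\dots,\psi_J:\,\mathbb G\to\mathbb G}\Big\{\mathsf H(U_1,\dots,U_J)-\sum_j\mathsf H(U_j\mid\boldsymbol y_j)\Big\},\qquad U_j=\psi_j(\xi). \tag{8}$$

The expression in braces equals Marton's sum rate $\sum_j[I(U_j;\boldsymbol y_j)-I(U_j;U_1,\dots,U_{j-1})]$ [25]. Constant maps show that $\mu_\phi\ge0$.

**Algorithm 1** Retroactive allocation, for batches of $B$ channel uses:

1) **transmit:** multiply $J\ell$ data symbols in $\mathbb G^B$ to obtain $(\xi_1,\dots,\xi_B)$, and send $\phi(\xi_1),\dots,\phi(\xi_B)$.
2) **allocate:** when the CSI arrives, solve (8) for each channel use and compute the users' keys.
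3) **resolve:** broadcast the position of $(\xi_1,\dots,\xi_B)$ among the tuples with the same keys, and the elements $v_t$. Once per frame, broadcast a bin index of each user's key sequence.

**Proposition 2:** For every $S$-constellation $\phi$ and every $\sigma<\sum_k\mathbb E\,\mu_\phi(\mathcal H_k)$, Algorithm 1 yields a deferred layer with power $S$, saving $\sigma$, and equal finite loads.

*Proof:* See Appendix C. ∎

The maximization in (8) takes place *inside* the expectation, just as it would with fresh CSI. Only the input distribution has to be fixed in advance.

### C. Asymptotic Optimality

A fixed input distribution costs nothing at high SNR under the following assumption.

(A1) Every $\mathbf H_{j,k}$ has rank $M$ almost surely, and $\tau_{j,k}:=\operatorname{tr}[(\mathbf H_{j,k}^\dagger\mathbf H_{j,k})^{-1}]$ satisfies $\mathbb E\ln(1+\tau_{j,k})<\infty$.

With single antennas, the moment conditions in oc-1) and (A1) reduce to $\mathbb E|\ln\gamma_{j,k}|<\infty$. This holds for Rayleigh, Rice, Nakagami and log-normal fading. Define

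$$\theta(\mathcal H):=\max_{\mathbf Q_j\succeq0,\ \sum_j\operatorname{tr}\mathbf Q_j\le1}\ln\det\sum_j\mathbf H_j^\dagger\mathbf Q_j\mathbf H_j,$$

$$\Phi(p):=KM\ln(Mp)+\sum_k\mathbb E\,\theta(\mathcal H_k),\qquad \eta(p):=M\sum_{j,k}\mathbb E\ln\Big(1+\frac{\tau_{j,k}}p\Big).$$

By dominated convergence, $\eta(p)$ decreases to zero as $p\to\infty$.

**Lemma 2:** Under (A1), for $0<S<P$:

i) $C_{\rm fr}(P)\le\Phi(P)+2\eta(P)$;

ii) $C_0(P,S)\ge KM\ln(P/S)-\eta(S)$;

iii) the supremum of $\sum_k\mathbb E\,\mu_\phi(\mathcal H_k)$ over $S$-constellations is at least $\Phi(S)-\eta(S)$.

*Proof:* See Appendix D. ∎

These pieces give the main result.

**Theorem 1:** Assume oc-1), oc-2) and (A1). For every $\epsilon>0$ there are finite $b$ and $P_0$ such that, for all $P\ge P_0$ and every nonempty set $\mathcal J$ of users,

$$\Big\{\bar{\boldsymbol r}\ge\mathbf 0\ :\ \bar r_j\ge b\ \ \forall j\in\mathcal J,\quad \sum_{j=1}^J\bar r_j\le C_{\rm fr}^{\mathcal J}(P)-\epsilon\Big\}\subseteq\mathcal C_{\rm st}(P). \tag{9}$$

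In particular, for every slot length $N$ and delay $D$,

$$\lim_{P\to\infty}\big[C_{\rm fr}(P)-C_{\rm st}(P)\big]=0. \tag{10}$$

*Proof:* First let $\mathcal J$ contain all users. Choose $S$ with $4\eta(S)<\epsilon/2$. Proposition 2 and Lemma 2-iii) give a deferred layer with saving $\sigma\ge\Phi(S)-\eta(S)-\epsilon/2$ and a load $b$ that does not depend on $P$. For $P>S$, parts ii) and i) of Lemma 2 yield

$$C_0(P,S)+\sigma\ \ge\ \Phi(P)-2\eta(S)-\epsilon/2\ >\ C_{\rm fr}(P)-\epsilon .$$

Proposition 1 now gives (9). For general $\mathcal J$, build the layer for the users in $\mathcal J$ and give the others zero load. Apply i) and iii) to $\mathcal J$, and ii) to all users. Take the largest $b$ over the finitely many sets $\mathcal J$. Finally, (10) follows because $C_{\rm fr}(P)\to\infty$. ∎

Theorem 1 is not confined to one operating point. For $P\ge P_0$, any vector that is achievable with fresh CSI and gives each user at least $b+\epsilon$ stays achievable after a total loss of $\epsilon$.

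For the region of [1], no lower bound on the rates is needed. That region, denoted $\mathcal C(P)$, consists of the nonnegative vectors with

$$\bar r_j\le\sum_k\mathbb E\big[\alpha_{j,k}\ln(1+\gamma_{j,k}p_{j,k}/\alpha_{j,k})\big]. \tag{11}$$

The time fractions $\alpha_{j,k}\ge0$ and powers $p_{j,k}\ge0$ depend on the current fading. They obey $\sum_j\alpha_{j,k}\le1$ and $\sum_{j,k}\mathbb E\,p_{j,k}\le\check P$. Terms with $\alpha_{j,k}=0$ are zero.

**Corollary 1:** Assume single antennas and (A1). For every $\epsilon>0$ and all sufficiently large $P$, each $\bar{\boldsymbol r}\in\mathcal C(P)$ lies within $\ell_1$-distance $\epsilon$ of $\mathcal C_{\rm st}(P)$.

*Proof:* See Appendix E. ∎

The rank condition in Theorem 1 cannot be dropped. Take i.i.d. Rayleigh fading with $N=1$ and $M'<M$ antennas per user. By [11, Theorem 1], the multiplexing gain with stale CSI is at most $J/\sum_{i=1}^J\min(M,iM')^{-1}$. This is less than the fresh value $\min(M,JM')$.

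The closest vanishing-gap result known to us is that of Gastpar *et al.* [20]. They showed that feedback of the channel *outputs* attains the full-cooperation bound of the static two-user Gaussian channel at high SNR. In Theorem 1 the AP never sees an output.

## IV. The Price of Stale CSI Under Rayleigh Fading

The length $\ell$ in Lemma 1 can be enormous, so Theorem 1 says little about the speed of convergence or about growing $J$. This section treats both questions for the following model.

(A2) There is one subcarrier, and each user has one antenna. The coefficients $h_{j,a}[n]$ from antenna $a$ to user $j$ are $\mathcal{CN}(0,1)$, independent over $j$, $a$ and $n$.

Write $\Delta_N(J,P):=C_{\rm fr}(P)-C_{\rm st}(P)$.

### A. Achievable Rates With Small Loads

Mixing packets of all $J$ users is too expensive when $J$ is large. Instead, only $m$ users are addressed in each slot. The next lemma keeps a slot useful even when its strongest users were not addressed.

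**Lemma 3:** For $t=1,\dots,B$, let $\xi_t=\sum_{j\in\mathcal A_t}w_{t,j}$ in $\mathbb Z_q$, where $|\mathcal A_t|=m$ and $w_{t,j}$ is meant for user $j$. Suppose that every user in a set $\mathcal T_t$ knows $\xi_t$, and that $\mathcal A_t\cap\mathcal T_{t'}\ne\emptyset$ whenever $t\ne t'$. Then $B(m-1)+1$ broadcast elements of $\mathbb Z_q$ deliver all $Bm$ packets.

*Proof:* See Appendix F. ∎

For $m=1$ this is the familiar coding of overheard packets [16], [17].

Now let each antenna carry its own stream of power $S$. As in [8], define the effective gains $g_j:=|h_{j,1}|^2/(1+S\sum_{a\ge2}|h_{j,a}|^2)$, and let $g_{(d)}$ be the $d$th largest of them.

**Proposition 3:** Assume (A2). For $0<S<P$, $\rho>0$ and integers $1\le m,d\le J$, put

$$R:=C_0(P,S)+M\,\mathbb E\min\{\rho,\ln(1+Sg_{(d)})\}-\frac{M\rho\,1\{m+d\le J\}}{\binom{m+d}{m}} . \tag{12}$$

If $Mm\rho<R$, then $\liminf_{N\to\infty}C_{\rm st}(P)\ge R$.

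*Proof:* See Appendix F. ∎

In this scheme the AP needs only the delayed identities of the $d$ strongest users on each antenna. For $M=d=1$, the index of the past winner suffices.

### B. Outer Bound and Order of the Loss

Let $F(g):=1-e^{-g}$, and let $\Gamma_i$ be the maximum of $i$ independent unit exponentials. Put

$$f_i(p):=\mathbb E\ln(1+p\Gamma_i)=\int_0^\infty\frac{p\,(1-F(g)^i)}{1+pg}\,dg. \tag{13}$$

**Lemma 4:** Assume (A2) with $M=1$. For an integer $1\le s<J$, define $S$ by $f_J(S)=(s/J)f_J(P)$. Then, for every $N$,

$$\Delta_N(J,P)\ge\int_0^\infty F(g)^{J-s}\big(1-F(g)^s\big)\frac{P-S}{(1+Pg)(1+Sg)}\,dg. \tag{14}$$

*Proof:* See Appendix G. ∎

The proof adapts the degraded-channel bound of [26], [10] and Bergmans' entropy power argument [27]. Since no outputs are fed back, a set of users can be replaced by its strongest member in each slot. This is tighter than pooling their antennas.

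**Theorem 2:** Assume (A2) with $M=1$. The following lower bounds hold for every $N$, and the upper bounds hold for all $N\ge N_0(J,P)$. The positive constants $c,c'$ depend only on the quantities held fixed.

i) For fixed $J\ge2$ and large $P$,
$$c\,P^{-1/J}\le\Delta_N(J,P)\le c'P^{-1/J}\ln^2P .$$

ii) For fixed $P>0$ and large $J$,
$$\frac{c}{\ln J\,\ln\ln J}\le\Delta_N(J,P)\le\frac{c'\ln\ln J}{\ln J}.$$
This upper bound also holds for every fixed $M>1$.

iii) For large $P$, with absolute constants,
$$\Delta_N(J,P)\le\frac{c'(\ln\ln P)^2}{\ln P}\quad\text{for all }J\ge2,\qquad \Delta_N(\lceil2\ln P\rceil,P)\ge\frac{c}{\ln P\,\ln\ln P}.$$

*Proof:* See Appendix H. ∎

Without CSI, the sum capacity under (A2) does not grow with $J$. With fresh CSI it grows as $M\ln\ln J$ [8]. Part ii) says that, with long slots, reports independent of the current channel recover all of this growth, including the constant term. Part iii) says that for $M=1$ the high-SNR convergence is uniform in the number of users.

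## V. Numerical Examples

Take (A2) with $M=1$. Without CSI, the sum capacity is $f_1(P)$. By Theorem 1, the high-SNR gain from stale CSI is exactly

$$\mathbb E\ln\Gamma_J-\mathbb E\ln\Gamma_1=\sum_{i=2}^J(-1)^i\binom Ji\ln i .$$

For $J=2,3,4$ this corresponds to power gains of $2$, $8/3$ and $256/81$, or about 3.0, 4.3 and 5.0 dB.

Much of the gain appears at moderate SNR. Let $J=2$ and $P=1000$, and use Proposition 3 with $S=10$, $\rho=\ln30$, $m=2$ and $d=1$. With $E_1$ the exponential integral, $f_1(p)=e^{1/p}E_1(1/p)$ and $f_2(p)=2f_1(p)-f_1(p/2)$. Then (12) gives

$$R=f_1(1000)-f_1(10)+f_2(10)-2e^{0.1}E_1(3)+e^{0.2}E_1(6)\approx6.83$$

which exceeds $2\rho\approx6.80$, as required. The sum capacity is about $6.34$ without CSI and $7.03$ with fresh CSI. So at 30 dB and with long slots, the delayed index of the winner recovers about 70% of the multiuser diversity gain.

## VI. Conclusion

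Scheduling and dirty-paper coding can be postponed until the CSI arrives, provided that a common layer can carry the resolution messages. For channels satisfying (A1), this makes the sum-capacity cost of any fixed feedback delay vanish at high SNR. Under (A2) with long slots, the cost also vanishes with many users, and its order was found for a single transmit antenna.

These are capacity statements. They permit long decoding delays, and Algorithm 1 is not proposed as a practical code. The exact capacity at finite SNR, the lower-order factors in Theorem 2, and the tradeoff with decoding delay are not settled here.

## Appendix: Proofs of Propositions, Lemmas and Theorem 2

An ergodic process paired with an independent i.i.d. process is ergodic. This justifies the limits of frame averages below.

Random binning is used in its standard form [28]. Suppose that a sequence has conditional probability at least $e^{-Lh}$ given the decoder's observations, with probability tending to one. At most $e^{Lh}$ sequences have this property. Hence, for any $\delta>0$, a random bin index of $L(h+\delta)$ nats identifies the sequence with vanishing error.

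### A. Proof of Proposition 1

Choose $\delta>0$ with $\sum_j\bar r_j-\sigma+\delta<C_0(P,S)$. Use $T+2$ frames of $L\ge D$ slots, and transmit $\boldsymbol x=\boldsymbol x^{\rm c}+\boldsymbol x^{\rm d}$. The deferred layer carries new data in the first $T$ frames and dummy data in the last two.

The common codeword $\boldsymbol x^{\rm c}$ comes from a codebook with i.i.d. $\mathcal{CN}(\mathbf 0,(P-S)\mathbf I)$ entries, drawn afresh for each frame. In frame $t+2$ it carries the resolution message of frame $t$, whose fading is known by then. It also carries $LN(\bar r_j-b_j)$ further nats for each user $j$. Its rate is therefore below $C_0(P,S)$.

Each user decodes $\boldsymbol x^{\rm c}$ while treating $\boldsymbol x^{\rm d}$ as noise. By d-1) and the ergodic theorem, the information density per OFDM symbol converges to $\sum_kI(\boldsymbol x^{\rm c};\boldsymbol y_{j,k}\mid\mathbf H_{j,k})$. The total noise has covariance at most $\mathbf I+S\mathbf H_{j,k}\mathbf H_{j,k}^\dagger$. For a Gaussian input, Gaussian noise is the worst noise of a given covariance. So this limit is at least $C_0(P,S)$.

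The codebook is independent of the transmitted index and of the fading. The random-coding union bound therefore applies, even though the index depends on past fading, and the error probability vanishes as $L\to\infty$. Each user then subtracts $\boldsymbol x^{\rm c}$ and applies d-3). The resulting rates are $\bar r_jT/(T+2)$, and $T$ is arbitrary.

It remains to remove the shared randomness. For large $L$, the expectation of $(\text{power})/\check P+(\text{error probability})/\epsilon$ is at most $1+\epsilon$. Some realization does at least as well, and it defines a deterministic code.

### B. Proof of Lemma 1

Let $\mathcal P$ be the set of finite pointwise products of functions $\mathcal U^J\to\mathbb G$ that each depend on one coordinate. It is a group.

Fix $u^*$, and let $E_i:=\{u:u_1=u_1^*,\dots,u_i=u_i^*\}$. We claim that for each $\alpha\in\mathbb G$, the group $\mathcal P$ contains the function equal to $\alpha$ on $E_i$ and to $1$ elsewhere. This is clear for $i=1$.

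Given the claim for $i$, take the commutator of that function with the function equal to $\beta$ when $u_{i+1}=u_{i+1}^*$ and to $1$ otherwise. The result is $\alpha\beta\alpha^{-1}\beta^{-1}$ on $E_{i+1}$ and $1$ elsewhere. Commutators generate $\mathbb G$, so the claim holds for $i+1$.

The case $i=J$ gives all functions that differ from $1$ at a single point, and their products give every $\Psi$. There are finitely many $\Psi$. Inserting identity factors therefore brings all the factorizations to the form (6) with one $\ell$. Equation (7) follows by substituting the definition of $v_t$.

### C. Proof of Proposition 2

Fix $B\ge2$, and take $\ell$ from Lemma 1 for the group $\mathbb G^B$ and the set $\mathcal U=\mathbb G^B$. Let $B$ divide $L$, and split the $LNK$ channel uses of a frame into batches of size $B$. Each batch carries independent uniform symbols $w_1,\dots,w_{J\ell}\in\mathbb G^B$, where $w_t$ belongs to user $j(t)$. Their product $\boldsymbol\xi=(\xi_1,\dots,\xi_B)$ is uniform. Thus d-1) holds with load $b=K\ell\ln|\mathbb G|$.

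For use $i$ of a batch, let $\psi_1^{(i)},\dots,\psi_J^{(i)}$ be the first maximizer of (8), in a fixed order, for the fading of that use. All nodes can compute it. Define the keys $u_j:=(\psi_j^{(i)}(\xi_i))_{i\le B}$.

For any $u'\in\mathcal U^J$, let $\mathcal F(u')$ be the set of elements of $\mathbb G^B$ that produce the keys $u'$. Let $\nu$ be the position of $\boldsymbol\xi$ in $\mathcal F(u)$ under a fixed order. Define $\Psi(u')$ to be the $\nu$th element of $\mathcal F(u')$, or $1$ if there is none. Then $\Psi(u)=\boldsymbol\xi$, and $\Psi$ depends only on $\nu$ and the fading. One factorization (6) is agreed in advance for each possible $\Psi$.

The resolution message has three parts. Their lengths are given per OFDM symbol, up to an arbitrarily small excess. Entropies are evaluated at the maximizer for $\mathcal H_k$.

1) *The elements $v_1,\dots,v_{J\ell-1}$ of each batch.* These take $K(J\ell-1)\ln|\mathbb G|$ nats.

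2) *The position $\nu$ of each batch.* A prefix code for the integers uses at most $\ln|\mathcal F(u)|+O(\ln B)$ nats, where the constant depends only on $\mathbb G$. The set $\mathcal F(u)$ is a Cartesian product over channel uses. Given the fading, the log-size of each factor has mean $\ln|\mathbb G|-\mathsf H(U_1,\dots,U_J)$. By the ergodic theorem, with probability tending to one this part takes at most
$$K\ln|\mathbb G|-\sum_k\mathbb E\,\mathsf H(U_1,\dots,U_J)+O(KB^{-1}\ln B).$$
An overflow is counted as an error.

3) *A bin index of each user's keys over the whole frame.* Given the fading, the pairs $(U_j,\boldsymbol y_j)$ are independent over channel uses. So $\sum_{j,k}\mathbb E\,\mathsf H(U_j\mid\boldsymbol y_j)$ nats suffice.

User $j$ finds its keys from part 3 and its observations, finds $\Psi$ from part 2, and then finds its data from part 1 and (7). The total length is

$$Jb-\sum_k\mathbb E\,\mu_\phi(\mathcal H_k)+O(KB^{-1}\ln B).$$

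A large enough fixed $B$ gives the saving $\sigma$.

### D. Proof of Lemma 2

Fix $\mathcal H$, and put $\mathbf G:=\mathbf H_1^\dagger\mathbf H_1$ and $\tau:=\operatorname{tr}\mathbf G^{-1}$. The matrix $\mathbf Q:=\mathbf H_1\mathbf G^{-2}\mathbf H_1^\dagger$ has trace $\tau$ and satisfies $\mathbf H_1^\dagger\mathbf Q\mathbf H_1=\mathbf I$. Hence

$$-M\ln\tau\le\theta(\mathcal H)\le M\ln\max_j\|\mathbf H_j\|^2$$

so $\theta(\mathcal H_k)$ is integrable. Dropping the identity in (2), or absorbing it into $\mathbf Q_1$, gives

$$\theta(\mathcal H)+M\ln p\ \le\ c(\mathcal H,p)\ \le\ \theta(\mathcal H)+M\ln(p+\tau). \tag{15}$$

*Part i).* With $\bar p:=MP$, concavity and the inequality $x/(1+x)\le\ln(1+x)$ give

$$\ln(p+\tau)\le\ln(\bar p+\tau)+\frac{p-\bar p}{\bar p+\tau}\le\ln\bar p+\frac p{\bar p}-1+2\ln\Big(1+\frac\tau{\bar p}\Big).$$

Insert this in (15) and (4), and use $\sum_k\mathbb E(p_k/\bar p-1)\le0$.

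*Part ii).* We have

$$\ln\frac{\det(\mathbf I+P\mathbf G)}{\det(\mathbf I+S\mathbf G)}\ge M\ln\frac PS-\ln\det(\mathbf I+\mathbf G^{-1}/S)\ge M\ln\frac PS-M\ln\Big(1+\frac\tau S\Big).$$

The same bound holds for every user, with that user's $\tau$.

*Part iii).* There are three steps.

1) *DPC with a white input.* Let $\boldsymbol\Sigma_1,\dots,\boldsymbol\Sigma_J$ attain (3) for $p=S$, and let $\boldsymbol\Sigma$ be their sum. Since $\operatorname{tr}\boldsymbol\Sigma\le S$, we may replace $\boldsymbol\Sigma_1$ by $\boldsymbol\Sigma_1+S\mathbf I-\boldsymbol\Sigma$. The total covariance becomes $S\mathbf I$, and only the first numerator in (3) changes. By the arithmetic-geometric mean inequality, the sum rate grows by

$$\ln\frac{\det(\mathbf I+S\mathbf G)}{\det(\mathbf I+\mathbf G\boldsymbol\Sigma)}\ge M\ln S-\ln\det(\mathbf G^{-1}+\boldsymbol\Sigma)\ge M\ln\frac{MS}{S+\tau}.$$

By (15), the new sum rate $R(\mathcal H)$ satisfies

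$$R(\mathcal H)\ge\theta(\mathcal H)+M\ln(MS)-M\ln(1+\tau/S). \tag{16}$$

Let $\boldsymbol x=\sum_j\boldsymbol x_j$, where the $\boldsymbol x_j$ are independent Gaussian vectors with the new covariances. Put $\boldsymbol y_j=\mathbf H_j\boldsymbol x+\boldsymbol z_j$. Costa's construction [4], [6] provides $V_j=\boldsymbol x_j+\mathbf F_j\sum_{i<j}\boldsymbol x_i$, for suitable matrices $\mathbf F_j$, such that

$$R(\mathcal H)=\sum_j\big[I(V_j;\boldsymbol y_j)-I(V_j;V_1,\dots,V_{j-1})\big] \tag{17}$$

with all terms finite.

2) *Constellations that do not depend on $\mathcal H$.* Let $\boldsymbol\zeta=(\boldsymbol x,\boldsymbol x')$, with independent $\boldsymbol x\sim\mathcal{CN}(\mathbf 0,S\mathbf I_M)$ and $\boldsymbol x'\sim\mathcal{CN}(\mathbf 0,\mathbf I_{JM})$. For every $\mathcal H$, the vectors $V_j$ can be realized as linear functions of this one vector $\boldsymbol\zeta$.

Apply to each real coordinate of $\boldsymbol\zeta$ its distribution function, and keep the first $t$ base-60 digits. The result $\xi^{(t)}$ is uniform on a set that can be identified with a power of $A_5$. The $\sigma$-fields of the $\xi^{(t)}$ increase to that of $\boldsymbol\zeta$. Define $\phi_t(\xi^{(t)}):=\mathbb E[\boldsymbol x\mid\xi^{(t)}]$. This is an $S$-constellation, and it converges to $\boldsymbol x$ in mean square.

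3) *Passing to the limit.* Fix $\mathcal H$ and $\delta>0$. Choose finite quantizations $\hat V_j$ of $V_j$ with $I(\hat V_j;\boldsymbol y_j)\ge I(V_j;\boldsymbol y_j)-\delta$. Quantization does not increase the subtracted terms in (17).

By martingale convergence, there are functions $U_j^{(t)}$ of $\xi^{(t)}$, with the same alphabet as $\hat V_j$, such that $\Pr\{U_j^{(t)}\ne\hat V_j\}\to0$. For large $t$ these alphabets embed in the group, so the $U_j^{(t)}$ are admissible in (8).

The terms $I(U_j^{(t)};U_1^{(t)},\dots,U_{j-1}^{(t)})$ converge to those of the $\hat V_j$, because the alphabets are fixed and finite. The pair $(U_j^{(t)},\mathbf H_j\phi_t+\boldsymbol z_j)$ converges in law to $(\hat V_j,\boldsymbol y_j)$, and mutual information is lower semicontinuous under such convergence [29]. Therefore

$$\liminf_{t\to\infty}\mu_{\phi_t}(\mathcal H)\ge R(\mathcal H)-J\delta .$$

Let $\delta\to0$. Since $\mu_{\phi_t}\ge0$, Fatou's lemma and (16) finish the proof.

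### E. Proof of Corollary 1

By concavity of the logarithm,

$$\alpha\ln\Big(1+\frac{\gamma p}\alpha\Big)\le\alpha\ln(1+\gamma P)+\frac pP-\alpha+\frac\alpha{1+\gamma P}. \tag{18}$$

Take $b$ from Theorem 1 for $\epsilon/2$. Given $\bar{\boldsymbol r}\in\mathcal C(P)$, let $\mathcal J:=\{j:\bar r_j\ge b+\epsilon\}$. If $\mathcal J$ is empty, the common layer alone achieves $\bar{\boldsymbol r}$ for large $P$. Otherwise it suffices to show that

$$\sum_j\bar r_j\le C_{\rm fr}^{\mathcal J}(P)+\epsilon/2. \tag{19}$$

Indeed, lowering one component in $\mathcal J$ by $\epsilon$ then gives a vector covered by Theorem 1.

The right side of (11) is nondecreasing in $\alpha_{j,k}$, so we may assume $\sum_j\alpha_{j,k}=1$. Put

$$\beta_k:=\sum_{j\notin\mathcal J}\alpha_{j,k},\qquad \gamma_k^*:=\max_j\gamma_{j,k},\qquad \gamma_k^{\mathcal J}:=\max_{j\in\mathcal J}\gamma_{j,k}.$$

Summing (18) over all users and subcarriers gives

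$$\sum_j\bar r_j\le C_{\rm fr}^{\mathcal J}(P)+\sum_k\mathbb E\Big[\beta_k\ln\frac{\gamma_k^*}{\gamma_k^{\mathcal J}}\Big]+\sum_{j,k}\mathbb E\frac1{1+P\gamma_{j,k}} .$$

The last sum vanishes as $P\to\infty$. The logarithms are integrable and $0\le\beta_k\le1$. Hence there is $\beta_0>0$, independent of $P$ and of the allocation, such that the middle sum is at most $\epsilon/4$ whenever $\sum_k\mathbb E\beta_k\le\beta_0$. In this case (19) holds for large $P$.

If $\sum_k\mathbb E\beta_k>\beta_0$, sum (18) over $j\in\mathcal J$ only, and bound each other rate by $b+\epsilon$. For $P\ge1$ we have $\ln(1+\gamma P)\le\ln P+\ln(1+\gamma)$. This gives $\sum_j\bar r_j\le(K-\beta_0)\ln P+O(1)$, uniformly in the allocation. Since $C_{\rm fr}^{\mathcal J}(P)\ge K\ln P-O(1)$, (19) again holds for large $P$.

### F. Proofs of Lemma 3 and Proposition 3

For Lemma 3, choose $j(t,t')\in\mathcal A_t\cap\mathcal T_{t'}$ for each $t\ne t'$. For $j\in\mathcal A_t$, put

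$$v_{t,j}:=w_{t,j}+\sum_{t'\ne t:\ j(t,t')=j}\xi_{t'} .$$

User $j$ knows every $\xi_{t'}$ in this sum, so $v_{t,j}$ reveals $w_{t,j}$ to that user. Moreover, $\sum_{j\in\mathcal A_t}v_{t,j}=\sum_{t'=1}^B\xi_{t'}$ for every $t$. It is enough to broadcast this common sum and, for each $t$, any $m-1$ of the $v_{t,j}$.

For Proposition 3, let $q=\lceil e^{N\rho}\rceil$. The following construction runs independently on each antenna.

1) *Transmission.* Assign $m$-subsets $\mathcal A$ of users to the $L$ slots in uniformly random order, using each subset equally often. For each slot, draw an independent codebook of $q$ words of length $N$ with i.i.d. $\mathcal{CN}(0,S)$ entries. Send the word indexed by the sum $\xi\in\mathbb Z_q$ of one new packet for each member of $\mathcal A$. Over all antennas, d-1) holds with loads $Mm(\ln q)/(JN)$.

2) *Information per slot.* A user who ignores the codebooks of the other antennas sees their signals as Gaussian noise. It thus observes this antenna through a unit-noise Gaussian channel whose gain is its effective gain. Let $Ni_N(g)$ be the mutual information between $\xi$ and such an observation with gain $g$, conditioned on the codebook. It is nondecreasing in $g$, and

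$$\liminf_{N\to\infty}i_N(g)\ge\min\{\rho,\ln(1+Sg)\}. \tag{20}$$

To see this, take a positive $\rho'$ below the minimum. Split $\mathbb Z_q$ into classes of sizes between $\lceil e^{N\rho'}\rceil$ and $2\lceil e^{N\rho'}\rceil$. Given its class, $\xi$ is decodable by the Gaussian random coding theorem. Fano's inequality then gives $\liminf i_N(g)\ge\rho'$.

3) *Binning.* Let $\mathcal T$ be the set of the $d$ users with the largest effective gains in a slot. For each possible $\mathcal T$, broadcast one bin index of the symbols $\xi$ of the slots with that set. Every member of $\mathcal T$ has gain at least $g_{(d)}$ in those slots. So a total of $\ln q-N\,\mathbb E\,i_N(g_{(d)})$ nats per slot, plus an arbitrarily small excess, lets all members of $\mathcal T$ decode $\xi$.

4) *Delivery.* If $\mathcal A\cap\mathcal T\ne\emptyset$, pick a user in the intersection and broadcast the other $m-1$ packets. This is always the case when $m+d>J$.

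For the remaining slots, use symmetry and the law of large numbers. With probability tending to one, all pairs $(\mathcal A,\mathcal T)$ occur equally often, up to $o(L)$. So all but $o(L)$ of the slots with $\mathcal A\cap\mathcal T=\emptyset$ can be grouped into batches of size $\binom{m+d}m$. A batch contains one slot for each way of splitting some $(m+d)$-set into $\mathcal A$ and $\mathcal T$.

Within a batch, $\mathcal A_t\cap\mathcal T_{t'}=\mathcal A_t\setminus\mathcal A_{t'}\ne\emptyset$ for $t\ne t'$, so Lemma 3 applies. The packets of the $o(L)$ leftover slots are broadcast in full.

Adding steps 3 and 4 over the antennas gives a deferred layer with saving

$$M\,\mathbb E\,i_N(g_{(d)})-\frac{M\ln q}N\cdot\frac{1\{m+d\le J\}}{\binom{m+d}m}.$$

As $N\to\infty$, its total load tends to $Mm\rho<R$. The claim follows from (20), Fatou's lemma and Proposition 1.

### G. Proof of Lemma 4

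Let $\bar{\boldsymbol r}$ be achievable. Let $\mathcal B$ contain $s$ users with the smallest rates, and let $\mathcal A$ contain the rest. Denote their sum rates by $r_{\mathcal B},r_{\mathcal A}$ and their messages by $W_{\mathcal B},W_{\mathcal A}$. Consider a code over $L$ slots with inputs $\boldsymbol x[n]\in\mathbb C^N$.

1) *Two virtual receivers.* Let $\Gamma[n]$ be the largest gain among all users, and $\Gamma'[n]$ the largest in $\mathcal A$. Put $\boldsymbol y[n]=\sqrt{\Gamma[n]}\,\boldsymbol x[n]+\boldsymbol z[n]$. Obtain $\boldsymbol y'[n]=\sqrt{\Gamma'[n]}\,\boldsymbol x[n]+\boldsymbol z'[n]$ from it by scaling and adding independent noise.

Given the fading, $\boldsymbol y'$ can simulate the output of any one user in $\mathcal A$, and $\boldsymbol y$ that of any one user. The encoder sees no outputs, so each simulated user has its original error probability.

Let $U_n$ consist of $W_{\mathcal A}$ and the values of $\boldsymbol y$, $\boldsymbol y'$ and the fading before slot $n$. By (A2) and oc-2), $(U_n,\boldsymbol x[n])$ is independent of the fading from slot $n$ onward. Define

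$$a_n(g):=\frac1NI\big(\boldsymbol x[n];\sqrt g\,\boldsymbol x[n]+\boldsymbol z[n]\mid U_n\big),\qquad a(g):=\frac1L\sum_na_n(g).$$

Let $\mathcal H^L$ be the whole fading sequence. The chain rule gives

$$I(W_{\mathcal B};\boldsymbol y^L,\boldsymbol y'^L\mid W_{\mathcal A},\mathcal H^L)\le\sum_nI(\boldsymbol x[n];\boldsymbol y[n]\mid U_n,\Gamma[n])=LN\,\mathbb E\,a(\Gamma_J)$$

and

$$\begin{aligned}I(W_{\mathcal A};\boldsymbol y'^L\mid\mathcal H^L)&\le\sum_nI(U_n;\boldsymbol y'[n]\mid\Gamma'[n])\\&=\sum_nI(\boldsymbol x[n];\boldsymbol y'[n]\mid\Gamma'[n])-LN\,\mathbb E\,a(\Gamma_{J-s}).\end{aligned}$$

Apply Fano's inequality, the Gaussian capacity bound, and the concavity of $f_{J-s}$. Along a sequence of codes achieving $\bar{\boldsymbol r}$,

$$r_{\mathcal B}\le\mathbb E\,a(\Gamma_J)+o(1),\qquad r_{\mathcal A}\le f_{J-s}(P)-\mathbb E\,a(\Gamma_{J-s})+o(1). \tag{21}$$

The second argument, applied to all users at once, gives $\sum_j\bar r_j\le f_J(P)$. Hence $r_{\mathcal B}\le(s/J)f_J(P)=f_J(S)$.

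2) *Gaussian comparison.* Let $0<g'<g$ and $\kappa=g'/g$. The conditional entropy power inequality [27], [28] gives

$$a_n(g')\ge\ln\big(1-\kappa+\kappa e^{a_n(g)}\big).$$

The right side is convex in $a_n(g)$, so the same inequality holds for $a$. Equivalently, $(e^{a(g)}-1)/g$ is nonincreasing in $g$.

Define $S_1$ by $f_J(S_1)=\mathbb E\,a(\Gamma_J)$, and put $\delta(g):=a(g)-\ln(1+S_1g)$. Then $\mathbb E\,\delta(\Gamma_J)=0$. By the monotonicity just shown, either $\delta=0$ almost everywhere, or there is $g_0\in(0,\infty)$ with $\delta\ge0$ below $g_0$ and $\delta\le0$ above it.

The density ratio of $\Gamma_{J-s}$ to $\Gamma_J$ is $\omega(g)=\frac{J-s}JF(g)^{-s}$, which is decreasing. Therefore

$$\mathbb E\,\delta(\Gamma_{J-s})=\mathbb E\big[\delta(\Gamma_J)\,(\omega(\Gamma_J)-\omega(g_0))\big]\ge0 .$$

In either case, $\mathbb E\,a(\Gamma_{J-s})\ge f_{J-s}(S_1)$.

3) *Conclusion.* Define $S_0\le S$ by $f_J(S_0)=r_{\mathcal B}$. By (21), $S_1\ge S_0-o(1)$, and so

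$$\sum_j\bar r_j\le f_{J-s}(P)-f_{J-s}(S_0)+f_J(S_0).$$

Since $C_{\rm fr}(P)\ge f_J(P)$, (13) yields

$$C_{\rm fr}(P)-\sum_j\bar r_j\ge\int_0^\infty\big(F(g)^{J-s}-F(g)^J\big)\Big[\frac P{1+Pg}-\frac{S_0}{1+S_0g}\Big]dg .$$

The bracket decreases in $S_0$. Replacing $S_0$ by $S$ gives (14).

### H. Proof of Theorem 2

For the upper bounds, it suffices to bound $C_{\rm fr}-R$ for parameters admissible in Proposition 3. Define

$$\chi(p):=\mathbb E\ln\Big(1+\frac1{p\Gamma_1}\Big)\le\frac{2+\ln(1+p)}p .$$

The inequality follows by splitting the integral at $\Gamma_1=1$. For $M=1$ we have $C_0(P,S)\ge\ln(P/S)-\chi(S)$. Also, (18) with $\alpha=1$ and the inequality $1/(1+x)\le\ln(1+1/x)$ give $C_{\rm fr}(P)\le f_J(P)+\chi(P)$.

Since $\mathbb E\ln\Gamma_2=\ln2-0.577\ldots>0.1$ and $\mathbb E\,\Gamma_J\le1+\ln J$,

$$\ln p+0.1\le f_J(p)\le\ln\big(1+p(1+\ln J)\big). \tag{22}$$

1) *Upper bound in i).* Let $d=1$ and $\rho=\ln(1+S\Lambda)$ with $\Lambda\ge1$. Truncation at $\rho$ in (12) loses at most $\mathbb E[\Gamma_J-\Lambda]^+\le Je^{-\Lambda}$. Using $f_J(P)\le f_J(S)+\ln(P/S)$, we obtain

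$$R\ge f_J(P)-\varepsilon,\qquad \varepsilon:=\chi(S)+Je^{-\Lambda}+\frac{\rho\,1\{m<J\}}{m+1} \tag{23}$$

and hence $C_{\rm fr}-R\le2\varepsilon$.

Take $m=J$, $\Lambda=\ln P$ and $S=(P^{1/J}-1)/\ln P$. Then $\varepsilon=O(P^{-1/J}\ln^2P)$. By (22), $m\rho=\ln P<R$ for large $P$.

2) *Upper bound in ii), for any $M$.* Put $\lambda=\ln J$, and choose

$$m=1,\qquad d=\lceil\lambda^3\rceil,\qquad S=\min\{\lambda^2,(1-1/\lambda)P\},$$

$$t=\lambda-\ln(2d)-(M-1)\ln(1+\lambda^3),\qquad \rho=\ln(1+St)=O(\ln\lambda).$$

Then $\Pr\{g_j\ge t\}=e^{-t}(1+St)^{1-M}\ge2d/J$. Chebyshev's inequality gives $\Pr\{g_{(d)}<t\}\le2/d$. Thus

$$R\ge C_0+M\rho(1-3/d).$$

Let $\boldsymbol h_j$ be the channel vector of user $j$. Since $P-S\ge P/\lambda$,

$$C_0\ge\frac1\lambda\,\mathbb E\frac{P\|\boldsymbol h_1\|^2}{1+P\|\boldsymbol h_1\|^2}.$$

For large $J$ this exceeds $3M\rho/d$, so $M\rho<R$.

Next we bound the benchmark. By (2) and the arithmetic-geometric mean inequality, $c(\mathcal H,p)\le M\ln(1+p\max_j\|\boldsymbol h_j\|^2/M)$. Put $\Lambda=\lambda+M\ln\lambda$. The gamma tail gives

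$$J\,\mathbb E[\|\boldsymbol h_1\|^2-\Lambda]^+=O(J\Lambda^{M-1}e^{-\Lambda})=O(1/\lambda).$$

For $\Lambda\ge1$ and $x,g\ge0$ we have $\ln(1+xg)\le\ln(1+x\Lambda)+[g-\Lambda]^+$. Jensen's inequality therefore gives $C_{\rm fr}\le M\ln(1+P\Lambda)+O(1/\lambda)$. It follows that

$$C_{\rm fr}-R\le M\ln\frac\Lambda t+\Big[M\ln\frac PS-C_0\Big]+O(1/\lambda).$$

The first term is $O(\lambda^{-1}\ln\lambda)$. If $S=(1-1/\lambda)P$, which holds for fixed $P$ and large $J$, the bracket is at most $O(1/\lambda)$. This proves the bound.

If instead $S=\lambda^2$ and $M=1$, the bracket is at most $\chi(\lambda^2)$. So for $M=1$, both the bound and the required size of $J$ are uniform over $P\ge1$.

3) *Upper bound in iii).* Put $\kappa=\ln P$. If $\ln J\ge\kappa$, the uniform bound just proved gives $O(\kappa^{-1}\ln\kappa)$.

Otherwise use (23) with $S=\kappa$, $\Lambda=2\kappa$ and $m=\min\{J,\lfloor\kappa/(2\rho)\rfloor\}$. Then $\rho=\ln(1+2\kappa^2)$, and

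$$\varepsilon\le\chi(\kappa)+e^{-\kappa}+2\rho^2/\kappa=O(\kappa^{-1}\ln^2\kappa).$$

Also $m\rho\le\kappa/2<R$ for large $P$.

4) *Lower bound in i).* Take $s=1$ in Lemma 4. By (22), $S=O(P^{1/J})$. The part of (14) with $1\le g\le2$ is then at least $cP^{-1/J}$.

5) *Lower bounds in ii) and iii).* Write $f=f_J(P)$ and $\lambda=\ln J$. Suppose that

$$2\le f\le J,\qquad \lambda\ge1,\qquad P\lambda\ge14. \tag{24}$$

Take $s=\lfloor J/f\rfloor\ge J/(2f)$, so that $f_J(S)\le1$. Since $\Pr\{\Gamma_J\ge\lambda\}\ge1/2$, we get $S\lambda\le e^2-1<7$, and hence $S\le P/2$. For $\lambda\le g\le\lambda+1$,

$$F(g)^{J-s}\ge\frac14,\qquad 1-F(g)^s\ge\frac s{2eJ},\qquad \frac{P-S}{1+Pg}\ge\frac1{6\lambda},\qquad 1+Sg\le15 .$$

So (14) gives $\Delta_N(J,P)\ge1/(4000f\lambda)$.

For fixed $P$ and $J\to\infty$, we have $f\to\infty$ and $f=O(\ln\ln J)$. For $J=\lceil2\ln P\rceil$ and $P\to\infty$, (22) gives $f\sim\ln P$, while $\lambda\sim\ln\ln P$. In both cases (24) eventually holds, and the stated bounds follow.
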